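# Convexity and minimization of value-at-risk without symmetry

Claude

*Autonomous unpublished manuscript*

The curvature of value-at-risk (VaR), as a function of a linear portfolio, is shown to lie between two multiples of the curvature of conditional value-at-risk (CVaR). The returns may have any log-concave density, or any density in Borell's heavy-tailed classes of order greater than one. No symmetry is assumed, and the constants do not depend on the number of instruments. In the log-concave case the consequences are as follows. VaR is convex on any convex set of portfolios whose loss densities have fallen, at the VaR, to at most $3/e^2$ of their peak, and this constant is best possible. Under that condition, a sequence of CVaR minimizations with shifted returns converges to the global minimum of VaR. Without the condition, a weight of at most $2.47(1-\beta)$ on CVaR makes a blend of the two measures convex at level $\beta$. A linear chance constraint with violation probability $\varepsilon$ therefore has a safe convex approximation that sacrifices only $O(\varepsilon^2)$ of that probability, and this order is optimal. The results concern the distribution itself, not finite samples from it.

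## 1. INTRODUCTION

Rockafellar and Uryasev (2000) showed that CVaR can be minimized by convex programming, and they proposed this as a way of obtaining portfolios with low VaR too. For normal returns, with an active constraint on the mean, they proved that the two measures select the same portfolio. For other returns, their guarantee was the inequality VaR ≤ CVaR. Direct minimization of VaR was set aside because VaR need not be convex (Artzner *et al*. 1999). This paper asks how far from convex VaR really is, and whether CVaR minimization can be made to deliver the minimum of VaR itself.

Convexity of VaR amounts to convexity of linear chance constraints with random coefficients. At levels $\beta\ge 1/2$, it holds for normal distributions (Kataoka 1963, van de Panne and Popp 1963) and for elliptical ones (see Henrion 2007). A theorem of Meyer and Reisner (1991) on floating bodies, found also by K. Ball, leads to the same conclusion for centrally symmetric log-concave distributions (see Lagoa *et al*. 2005). Bobkov (2010) extended it to symmetric members of the heavy-tailed classes of Borell (1975). Nagy *et al*. (2019) survey the geometry. All of these results use symmetry, and so exclude skewed returns.

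Other work concerns extreme levels or special structures. Leichtweiss (1986) treated uniform distributions on smooth bodies of positive curvature, beyond a level that depends on the body. Asymptotic results on VaR are given by Daníelsson *et al*. (2013) and by Gach and Hochgerner (2026). Convexity of chance constraints at high levels was studied by Henrion and Strugarek (2008) for random right-hand sides, and by van Ackooij and Malick (2019) for elliptical distributions. On the computational side, Larsen *et al*. (2002) lowered VaR heuristically through repeated CVaR minimization, and Wozabal *et al*. (2010) wrote scenario VaR as a difference of convex functions.

Our contribution is a two-sided comparison of the curvatures of VaR and CVaR, valid throughout Borell's classes of order greater than one. It yields:

- a sharp sufficient condition for convexity of VaR that involves only one-dimensional loss densities;
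- an unconditional convex upper bound on VaR with the best possible order of accuracy;
- a method of minimizing VaR by CVaR minimizations, with global error bounds independent of the dimension.

The formula for the second derivative of VaR is due to Gouriéroux *et al*. (2000). We estimate it by transporting one section of the density onto another, in the tradition of Busemann (1949), and by using the kernel of Stein (1986). The new steps are Lemmas 1 and 2 in the Appendix.

## 2. DESCRIPTION OF THE RESULTS

Let $y$ be a random vector of returns in $\mathbb R^n$, $n\ge2$, with density $p$. The loss of a portfolio $x$ is $-x^{\mathsf T}y$. For $1<\nu<\infty$, we say that $y$ is *of order* $\nu$ if

$$p^{-1/(n+\nu)}\ \text{ is convex,}\tag{1}$$

with the value $+\infty$ where $p=0$. We say that $y$ is of order $\infty$ if $p$ is log-concave.

By a theorem of Borell (1975), a distribution with a density is of order $\nu<\infty$ exactly when

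$$P\big((1-r)B_0+rB_1\big)^{-1/\nu}\le(1-r)P(B_0)^{-1/\nu}+rP(B_1)^{-1/\nu}\tag{2}$$

for all Borel sets $B_0,B_1$ of positive probability and all $r\in(0,1)$. Order $\nu$ implies every smaller order. It is preserved by surjective affine maps and by conditioning on convex sets of positive probability.

Skew-normal returns are of order $\infty$. So are full-rank factor models with independent log-concave factors, such as logistic, Gumbel or exponential ones. The multivariate Student distribution with $\nu$ degrees of freedom is of order $\nu$, and so are the skew-$t$ distributions obtained from it by conditioning and projection. Lognormal returns, and products of independent Student distributions, are not covered in general.

For $x\ne0$, the loss has a unimodal density $g_x$. We take it to be positive and continuous on an open interval and zero elsewhere. For $\beta\in(0,1)$, the $\beta$-VaR $\alpha_\beta(x)$ is the $\beta$-quantile of the loss. The $\beta$-CVaR is given by the formula of Rockafellar and Uryasev (2000),

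$$\phi_\beta(x)=\min_{\alpha\in\mathbb R}\Big\{\alpha+(1-\beta)^{-1}E[-x^{\mathsf T}y-\alpha]^+\Big\},\tag{3}$$

where the minimum is attained at $\alpha_\beta(x)$. Both functions are continuous and positively homogeneous. The function $\phi_\beta$ is convex, and it is differentiable at every $x\neq0$.

Two constants govern the results:

$$c_\nu=3\Big(\frac{\nu-1}{\nu+1}\Big)^{\nu+1},\qquad L_\nu=\frac{\nu-1}{\nu\,c_\nu}.\tag{4}$$

At $\nu=\infty$, these and all later expressions are read as limits. Thus $c_\infty=3/e^2\approx0.406$ and $L_\infty=e^2/3\approx2.463$. For comparison, $c_4\approx0.233$ and $L_4\approx3.215$. In all cases $c_\nu<1<L_\nu$.

**THEOREM 1** *Let $y$ be of order $\nu\in(1,\infty]$, let $\beta\in(0,1)$, and put*

$$\delta=\frac{L_\nu(1-\beta)}{\beta+L_\nu(1-\beta)}.\tag{5}$$

*Then the functions*

$$L_\nu\phi_\beta-\alpha_\beta\qquad\text{and}\qquad\psi_\beta=(1-\delta)\alpha_\beta+\delta\phi_\beta\tag{6}$$

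*are convex on $\mathbb R^n$, and $\alpha_\beta$ is differentiable at every $x\ne0$.*

Where second derivatives exist, this says that

$$-L_\nu\frac{1-\beta}{\beta}\,\nabla^2\phi_\beta\ \preceq\ \nabla^2\alpha_\beta\ \preceq\ L_\nu\nabla^2\phi_\beta .$$

Any negative curvature of VaR is therefore small, relative to that of CVaR, at high levels. The next theorem says when there is none. From here on, $X$ is a convex set of portfolios that is not contained in a line through the origin. Define

$$\Lambda_\nu(\theta)=\nu-1-(\nu+1)(\theta/3)^{1/(\nu+1)},\qquad\Lambda_\infty(\theta)=\ln(c_\infty/\theta).\tag{7}$$

This function decreases in $\theta$ and vanishes at $\theta=c_\nu$.

**THEOREM 2** *Let $y$ be of order $\nu\in(1,\infty]$ and let $0<\theta\le c_\nu$. Suppose that*

$$g_x\big(\alpha_\beta(x)\big)\le\theta\sup_{s<\alpha_\beta(x)}g_x(s)\quad\text{for every nonzero }x\in X.\tag{8}$$

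*Then $\alpha_\beta$ is convex on $X$. More precisely, $\alpha_\beta-\lambda\phi_\beta$ is convex on $X$ for*

$$\lambda=\min\Big\{1,\ \frac{1-\beta}{\beta}\Lambda_\nu(\theta)\Big\}\ge0.\tag{9}$$

Condition (8) is checked one portfolio at a time, from the loss density alone. If it holds at one level, it holds at all higher levels. When $X=\mathbb R^n$, it makes VaR subadditive on all linear portfolios. For symmetric returns, the theorems cited in the Introduction give more, namely convexity at every $\beta\ge1/2$. Without symmetry, the following limits apply.

**THEOREM 3** *(a) For every $\nu\in(1,\infty]$ and every $\theta>c_\nu$, there are a vector $y$ of order $\nu$, a level $\beta$ and a segment $X$ such that (8) holds but $\alpha_\beta$ is not convex on $X$.*

*(b) Let $y$ be uniformly distributed on a triangle, and let $\beta\in(0,1)$. Then $\alpha_\beta$ is not convex. Neither is $\psi_\beta$ if $L_\nu$ is replaced in (5) by a positive number below $3/2$. If some convex function lies between $\alpha_\beta$ and $\alpha_{\beta'}$, where $\beta<\beta'<1$, then*

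$$\beta'-\beta\ge\beta'\Big(\frac{1-\beta'}{1+\beta'}\Big)^2.\tag{10}$$

The three theorems are proved in the Appendix.

## 3. AN APPLICATION TO PORTFOLIO OPTIMIZATION

Suppose that $X$ is compact and does not contain $0$. It could consist of fully invested long positions with a bound on the expected return, or of hedges that keep some nonzero position fixed. Consider the problems

(P1) $\qquad$ minimize $\phi_\beta(x)$ over $x\in X$,

(P2) $\qquad$ minimize $\alpha_\beta(x)$ over $x\in X$.

Start from a solution $x_0$ of (P1). Let $\chi$ be either $\psi_\beta$ or $\alpha_\beta$, and define

$$v_k=\nabla\phi_\beta(x_k)-L_\nu^{-1}\nabla\chi(x_k),\qquad x_{k+1}\in\operatorname*{argmin}_{x\in X}\big\{\phi_\beta(x)-x^{\mathsf T}v_k\big\}.\tag{11}$$

Each step is problem (P1) for the shifted returns $y+v_k$, so formula (3) applies to it. The shift is made up of the usual marginal contributions to VaR and CVaR.

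**THEOREM 4** *Let $y$ be of order $\nu\in(1,\infty]$, and let $X$ be as above. For all $x\in X$ and $k\ge1$,*

$$\alpha_\beta(x_k)\le\alpha_\beta(x)+\eta_k\big[\phi_\beta(x)-\alpha_\beta(x)\big]\tag{12}$$

*in each of the following cases:*

*(a) $\chi=\psi_\beta$ and $\eta_k=\delta+L_\nu/k$;*

*(b) $\chi=\alpha_\beta$, condition (8) holds with $\theta\le c_\nu$, and $\eta_k=L_\nu\min\{1/k,\,(1-\lambda/L_\nu)^k\}$, with $\lambda$ from (9).*

*In case (b), $\alpha_\beta(x_k)$ converges to the global minimum in (P2), geometrically if $\theta<c_\nu$.*

*Proof.* Given Theorems 1 and 2, this is the argument for relatively smooth functions of Bauschke *et al*. (2017) and Lu *et al*. (2018). We drop the subscripts $\beta$ and $\nu$, and set $\lambda=0$ in case (a). In both cases, $L\phi-\chi$ and $\chi-\lambda\phi$ are convex on $X$. With

$$D(x,z)=\phi(x)-\phi(z)-\nabla\phi(z)^{\mathsf T}(x-z)\ge0,$$

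these two facts give

$$\chi(x_{k+1})\le\chi(x_k)+\nabla\chi(x_k)^{\mathsf T}(x_{k+1}-x_k)+LD(x_{k+1},x_k),$$

$$\chi(x)\ge\chi(x_k)+\nabla\chi(x_k)^{\mathsf T}(x-x_k)+\lambda D(x,x_k).$$

The optimality condition in (11) can be written as

$$\nabla\chi(x_k)^{\mathsf T}(x_{k+1}-x)\le L\big[D(x,x_k)-D(x,x_{k+1})-D(x_{k+1},x_k)\big].$$

Combining the three inequalities, we obtain

$$\chi(x_{k+1})-\chi(x)\le(L-\lambda)D(x,x_k)-LD(x,x_{k+1}).$$

The choice $x=x_k$ shows that $\chi(x_k)$ is nonincreasing. Put $r=1-\lambda/L$, multiply by $r^{-k-1}$, and sum. This gives

$$\chi(x_k)-\chi(x)\le\frac{LD(x,x_0)}{r^{-1}+\dots+r^{-k}}\le L\min\{1/k,r^k\}\,\big[\phi(x)-\phi(x_0)\big],$$

where the last step uses the optimality of $x_0$. If $\alpha(x)\le\phi(x_0)$, then (12) follows because $\alpha\le\chi$. Otherwise, $\alpha(x_k)\le\chi(x_0)\le\phi(x_0)<\alpha(x)$, and (12) holds again. □

The inequality VaR ≤ CVaR gives (12) for $x_0$ with the factor $1$. For log-concave returns at $\beta=0.99$, case (a) reduces the factor to below $0.025$ in the limit, with no further assumption. Case (b) reduces it to zero. We next give conditions under which case (b) applies.

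**PROPOSITION 1** *In each of the following cases, (8) holds on all of $\mathbb R^n$ with $\theta\le c_\nu$, so that $\alpha_\beta$ is convex. Here $\Phi$ is the standard normal distribution function.*

*(a) $y$ is of order $\nu\in(1,\infty]$; its density is continuous on $\mathbb R^n$, or its support has no face of dimension $n-1$; and $\beta$ is sufficiently close to $1$.*

*(b) $y$ is the sum of a log-concave vector and an independent normal vector; the normal part supplies at least the fraction $\rho^2>0$ of the variance of every portfolio; $\beta\ge1/2$; and $\theta:=\sqrt{12}\,\Phi'(\Phi^{-1}(\beta))/\rho\le c_\infty$.*

*(c) $y$ is a surjective affine image of independent log-concave factors; for each factor, the product of variance and Fisher information is at most $K$; and $\theta:=\sqrt{12K(1-\beta)}\le c_\infty$.*

*Proof.* (a) Fix $\theta\in(0,c_\nu]$. Suppose that (8) fails for unit vectors $x_j\to x$ at levels $\beta_j\to1$. Let $b\le\infty$ be the upper end of the support of $g_x$, and take interior points $s<t<b$. For large $j$ we have $\alpha_{\beta_j}(x_j)>t$, so unimodality gives $g_{x_j}(t)\ge\theta g_{x_j}(s)$. By Lemma 4(c) in the Appendix, $g_x(t)\ge\theta g_x(s)$. Hence $b$ is finite, and $g_x$ stays away from zero as $t\uparrow b$.

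On the other hand, for almost every $t$, $g_x(t)$ is the integral of $p$ over the hyperplane $-x^{\mathsf T}y=t$. Under either hypothesis, the integrand tends to zero almost everywhere as $t\uparrow b$. Lemma 4(a) provides an integrable majorant, so we have a contradiction.

For (b) and (c), let $\sigma^2$ be the variance of the loss. Among densities with a given upper bound, the uniform one has the least variance, so $\sup g_x\ge1/(\sigma\sqrt{12})$. It suffices to show that $g_x(t)\le\theta/(\sigma\sqrt{12})$ for all $t\ge\alpha_\beta(x)$.

(b) Write the loss as $U+\tau Z$, where $Z$ is standard normal and independent of $U$, and $\tau\ge\rho\sigma$. The function $I=\Phi'\circ\Phi^{-1}$ is concave and symmetric about $1/2$. By Jensen's inequality,

$$g_x(t)=\tau^{-1}E\,I\big(P(U+\tau Z>t\mid U)\big)\le\tau^{-1}I\big(P(U+\tau Z>t)\big)\le\tau^{-1}I(1-\beta).$$

(c) The inequality of Stam (1959) says that reciprocal Fisher information is superadditive over independent summands. The loss therefore has Fisher information at most $K/\sigma^2$. By the Cauchy–Schwarz inequality, $g_x(t)\le\int_t^\infty|g_x'|\le\sqrt{K(1-\beta)}/\sigma$. □

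The levels in (b) and (c) do not depend on $n$. By (b), for example, 99% VaR is convex for every log-concave model, however skewed, once independent normal noise accounts for 5.2% of the variance of each portfolio. Other levels are listed in Table 1.

## 4. AN APPLICATION TO CHANCE CONSTRAINTS

The constraint $P(-x^{\mathsf T}y\le w)\ge\beta$ is the same as $\alpha_\beta(x)\le w$. Under the hypotheses of Theorem 2, it is convex in $(x,w)\in X\times\mathbb R$ as it stands. In general, the standard convex substitute is $\phi_\beta(x)\le w$. This is the best of the substitutes obtained from convex majorants of the step function (Nemirovski and Shapiro 2006). Theorem 1 supplies the less conservative convex constraint $\psi_\beta(x)\le w$. An argument of the type of Grünbaum (1960) expresses the difference in terms of probability.

**PROPOSITION 2** *Let $y$ be of order $\nu\in(1,\infty]$ and let $\eta\in[0,1]$. Define $\beta'$ by*

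$$1-\beta'=(1-\beta)\Big(1+\frac{\eta}{\nu-1}\Big)^{-\nu},\tag{13}$$

*which is $(1-\beta)e^{-\eta}$ when $\nu=\infty$. Then*

$$\alpha_\beta\le(1-\eta)\alpha_\beta+\eta\phi_\beta\le\alpha_{\beta'}.$$

*Proof.* Only the second inequality needs proof. Let $x\ne0$ and $\nu<\infty$, and let $G(t)$ be the probability that the loss exceeds $t$. By (2), the function $u(t)=[G(t)/(1-\beta)]^{-1/\nu}$ is convex. It equals $1$ at $\alpha_\beta(x)$.

Given that the loss exceeds $\alpha_\beta(x)$, the variable $G(\text{loss})/(1-\beta)$ is uniform on $(0,1)$. Jensen's inequality therefore gives $u(\phi_\beta(x))\le\nu/(\nu-1)$. Hence $u\le1+\eta/(\nu-1)$ at the blended point, which is the claim. The case $\nu=\infty$ follows in the limit. □

Write $\varepsilon=1-\beta$ and take $\eta=\delta\le L_\nu\varepsilon$. The constraint $\psi_\beta(x)\le w$ admits only portfolios with violation probability at most $\varepsilon$. For log-concave returns, it admits every portfolio with violation probability at most

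$$\varepsilon e^{-\delta}\ge\varepsilon-2.47\,\varepsilon^2 .$$

By (10), no convex function improves on the order $\varepsilon^2$. The corresponding threshold for the CVaR constraint is $\varepsilon/e$, and it is exact for an exponential loss.

**TABLE 1.** Values for log-concave returns, rounded conservatively.

| $\beta$ | 0.90 | 0.95 | 0.99 | 0.995 | 0.999 |
|---|---|---|---|---|---|
| Weight $\delta$ on CVaR | 0.215 | 0.115 | 0.0243 | 0.0123 | 0.00246 |
| Fraction of $\varepsilon$ retained by $\psi_\beta$ | 0.806 | 0.891 | 0.976 | 0.987 | 0.997 |
| Fraction of $\varepsilon$ retained by CVaR | 0.367 | 0.367 | 0.367 | 0.367 | 0.367 |
| Normal share $\rho^2$ sufficient in Proposition 1(b) | n/a | 0.775 | 0.052 | 0.016 | 0.00083 |

Proposition 2 can also be applied to (12). For log-concave returns, the iterates in Theorem 4(a) eventually have a 99% VaR no greater than the minimum VaR at level 99.03%. For the solution of (P1), the same reasoning requires level 99.64%.

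## 5. CONCLUDING REMARKS

For linear portfolios with returns of order $\nu>1$, the nonconvexity of VaR is controlled by CVaR and disappears under the density condition (8). Under that condition, repeated CVaR minimization solves the VaR problem globally. Neither symmetry nor a bound on the number of instruments is needed.

Several questions remain. The constant $c_\nu$ is exact, but for the best constant in Theorem 1 we know only that it lies between $3/2$ and $L_\nu$. Theorem 4 assumes exact gradients and exact CVaR minimizations, and we have not derived sample sizes for a scenario version. Portfolios of options are covered only if the vector of instrument returns is itself of order $\nu>1$.

## APPENDIX

Convexity along a segment of portfolios involves only two random variables, so the work takes place in the plane. In Lemmas 1–3, $\nu$ is finite and $N=\nu+2>3$. A density on the line or in the plane is called *regular* if it is proportional to $V^{-N}$, where $V$ is smooth, convex and Lipschitz, and $V(z)\ge c(1+|z|)$ for some $c>0$.

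**LEMMA 1** *Let $\pi\propto v^{-N}$ be a regular density on the line, with mean $0$ and variance $\sigma^2$. Let $E$ denote integration against $\pi$, and put*

$$\tau(h)=\frac1{\pi(h)}\int_h^\infty u\,\pi(u)\,du,\qquad R(h)=h^2+2\tau(h).$$

*Then $(R\pi)'=h^2\pi'$, $ER=3\sigma^2$, and*

$$E\Big[\frac{h^2}{\sigma^2}\Big(\frac{3\sigma^2}{R}\Big)^{1/(N-1)}\Big]\le1.\tag{14}$$

*Proof.* The density $\pi$ lies between positive multiples of $(1+|h|)^{-N}$. Hence $\tau$ and $R$ lie between positive multiples of $1+h^2$. Put $\xi=-\pi'/\pi=Nv'/v$. From $(\tau\pi)'=-h\pi$ we get

$$(R\pi)'=h^2\pi',\qquad\tau'=\tau\xi-h,\qquad R'=2\tau\xi.$$

Integration by parts gives

$$E[hf]=E[\tau f']\tag{15}$$

for every smooth $f$ with bounded derivative. The choice $f=h$ gives $ER=3\sigma^2$.

Let $\gamma=1-1/N$. We shall prove that

$$3E[h^2R^{-\gamma}]\le E[R^{1-\gamma}].\tag{16}$$

The right side is at most $(3\sigma^2)^{1-\gamma}$, so (16) gives (14) with the exponent $\gamma$. Since $1/(N-1)\le\gamma$, Jensen's inequality for the probability density $h^2\pi/\sigma^2$ then gives (14) itself.

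Define

$$W=\frac{\tau^2}{R^{\gamma+1}v},\qquad\omega=\frac{(2N-1)\,\tau h}{3Rv}.$$

Both $hR^{-\gamma}$ and $W$ have bounded derivatives. Applying (15) to $f=hR^{-\gamma}$ gives

$$E[(R-3h^2)R^{-\gamma}]=2E[(\tau-h^2)R^{-\gamma}]=4\gamma N\,E[Whv'].\tag{17}$$

Because $2-1/N=\gamma+1$, we have

$$\frac{W'}{W}=-\frac{2h}{\tau}+(\gamma+1)\frac{\xi h^2}{R}.$$

Applying (15) to $f=W$ therefore gives $E[Wh]=E[Wh\omega v']$. With $\kappa=v'(0)$, it follows that

$$E[Whv']=E\big[Wh(v'-\kappa)(1+\kappa\omega)\big]+\kappa^2E[Wh\omega].\tag{18}$$

Here $h\omega\ge0$, and $h(v'-\kappa)\ge0$ by convexity. Thus (16) follows from (17) and (18) once we show that $1+\kappa\omega\ge0$.

This is clear if $\kappa=0$. Otherwise, note that $\kappa\omega$ is unaffected by reflecting or rescaling $h$, or by multiplying $v$ by a constant. We may therefore assume $v(0)=v'(0)=1$. Only points $h=-a<0$ then need attention. Write $b=v(-a)$. Since $(2N-1)^2=(2\nu+3)^2\le9\nu(\nu+2)$ for $\nu\ge1$, it is enough to prove that, at $h=-a$,

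$$\Big(\frac{\tau a}{Rb}\Big)^2\le\frac1{\nu(\nu+2)}.\tag{19}$$

Let $\ell(r)=1+r(b-1)$. By convexity, $v(-ar)\le\ell(r)$ for $0\le r\le1$, and $v(-ar)\ge\ell(r)$ for $r\ge1$. Also $v(u)\ge1+u$. As the mean is zero,

$$a^2\int_0^1r\ell^{-N}dr\le\int_{-\infty}^0|u|v^{-N}du=\int_0^\infty uv^{-N}du\le\frac1{\nu(\nu+1)}.\tag{20}$$

Suppose first that $b\le1$. The first integral in (20) is then at least $\int_0^1r\ell^{-3}dr=1/(2b^2)$. Since $\tau/R\le1/2$, the left side of (19) is at most $1/(2\nu(\nu+1))$, which suffices.

Suppose next that $b>1$. Put

$$d=1-\frac1b,\qquad w=\frac{\nu(\nu+1)d^2}{2(1+\nu d)}.$$

Direct integration gives

$$\int_1^\infty r\ell^{-N}dr=\frac{b^{-N}}{2w},\qquad\int_0^1r\ell^{-N}dr=\frac{1-b^{-\nu}(1+\nu d)}{\nu(\nu+1)b^2d^2}.$$

The first formula shows that

$$\tau(-a)=b^N\int_{-\infty}^{-a}|u|v^{-N}du\le\frac{a^2}{2w},$$

and hence $\tau/R\le1/(2(1+w))$. The binomial series gives $b^\nu=(1-d)^{-\nu}\ge(1+\nu d)(1+w)$. The second formula and (20) then give $a^2/b^2\le d^2(1+w)/w$. The reciprocal of the left side of (19) is therefore at least

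$$\frac{4w(1+w)}{d^2}=\nu(\nu+1)\Big[1+\frac{1+\nu d^2}{(1+\nu d)^2}\Big]\ge\nu(\nu+2),$$

because $(1+\nu d)^2\le(1+\nu)(1+\nu d^2)$. This proves (19). □

Now let $(S,H)$ have a regular density $p=V^{-N}$ in the plane, and let $g$ be the density of $S$. Fix $t$, and define

$$m=E[H\mid S=t],\qquad M=\int(h-m)^2p(t,h)\,dh,\qquad A=\frac1M\int(h-m)^2\,\partial_1p(t,h)\,dh.$$

**LEMMA 2** *For every real $s$,*

$$(s-t)A\ge\Lambda_\nu\big(g(t)/g(s)\big).\tag{21}$$

*Proof.* Translate $H$ so that $m=0$. We use the notation of Lemma 1 for $\pi=p(t,\cdot)/g(t)$ and $v=V(t,\cdot)$. Let $E^*$ denote integration against the probability density $h^2\pi/\sigma^2$. Let $T$ be the increasing map that carries this density to the conditional density of $H$ given $S=s$. Then $T$ is continuously differentiable, and

$$p(s,T(h))\,T'(h)=g(s)\,h^2\pi(h)/\sigma^2.\tag{22}$$

The two distributions have tails of order $|h|^{3-N}$ and $|h|^{1-N}$, respectively, so $T(h)=O(1+|h|)$.

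Convexity of $V$ gives

$$V(s,T(h))\ge v(h)+(s-t)\,\partial_1V(t,h)+(T(h)-h)\,v'(h).$$

Put $\zeta(h)=V(s,T(h))/v(h)$, which is bounded. Multiply the inequality by $N/v$ and apply $E^*$. The result is

$$NE^*\zeta\ge N-(s-t)A-\sigma^{-2}\int(T-h)\,h^2\pi'\,dh.$$

Substitute $h^2\pi'=(R\pi)'$ and integrate by parts. The boundary terms are $O(|h|^{3-N})$ and vanish. Since $ER=3\sigma^2$, we get

$$NE^*\zeta\ge N-3-(s-t)A+\sigma^{-2}E[RT'].$$

With $\theta=g(t)/g(s)$, equation (22) says that $T'=h^2\zeta^N/(\theta\sigma^2)$. Therefore

$$N-3-(s-t)A\le E^*\Big[N\zeta-\frac{R}{\theta\sigma^2}\zeta^N\Big]\le(N-1)\,E^*\Big[\Big(\frac{\theta\sigma^2}{R}\Big)^{1/(N-1)}\Big],$$

where the second step maximizes over $\zeta>0$ at each point. By (14), the last expression is at most $(N-1)(\theta/3)^{1/(N-1)}$. This is (21). □

**LEMMA 3** *Let $\alpha(u)$ and $\phi(u)$ be the $\beta$-VaR and $\beta$-CVaR of the loss $S+uH$, and take $t=\alpha(0)$. Both functions are twice continuously differentiable, $\phi''(0)>0$, and the ratio $r=\alpha''(0)/\phi''(0)$ satisfies*

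$$-L_\nu\frac{1-\beta}{\beta}\le r\le L_\nu,\tag{23}$$

$$r\ge\frac{(1-\beta)\,\Lambda_\nu\big(g(t)/g(s)\big)}{g(t)\,(t-s)}\quad\text{for all }s<t.\tag{24}$$

*Proof.* We have $p=O((1+|z|)^{-N})$ and $\nabla p=O((1+|z|)^{-N-1})$. These bounds justify the differentiations under the integral sign below. The function $\alpha$ is defined by

$$\int\!\!\int_{\alpha(u)-uh}^\infty p(s,h)\,ds\,dh=1-\beta,$$

and the implicit function theorem applies. One differentiation gives

$$\int\big(h-\alpha'(u)\big)\,p(\alpha(u)-uh,h)\,dh=0.$$

Thus $\alpha'(0)=m$, and a second differentiation gives $\alpha''(0)=-AM/g(t)$. From (3),

$$(1-\beta)\phi'(u)=\int h\int_{\alpha(u)-uh}^\infty p(s,h)\,ds\,dh,$$

so $\phi''(0)=M/(1-\beta)$. Hence $r=-(1-\beta)A/g(t)$, and (24) follows from (21).

If $A=0$, then (23) is clear. Otherwise, on the half-line where $(s-t)A\le0$, inequality (21) rearranges to

$$g(s)\le\frac{g(t)}{c_\nu}\Big(1+\frac{|A|\,|s-t|}{\nu-1}\Big)^{-(\nu+1)}.$$

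Integrating, we find that this half-line has probability at most $L_\nu g(t)/|A|$. Its probability is $1-\beta$ if $A<0$, and $\beta$ if $A>0$. The two cases give (23). □

The next lemma collects standard facts that remove the regularity assumption.

**LEMMA 4** *Let $\nu\in(1,\infty)$.*

*(a) If $V^{-(n+\nu)}$ is a density on $\mathbb R^n$ with $V$ convex, then $V(z)\ge c(1+|z|)$ for some $c>0$.*

*(b) For every density $p$ of order $\nu$ in the plane, there are regular densities $p_j$ with $\int(1+|z|)\,|p_j-p|\,dz\to0$.*

*(c) If densities $g_j$ of order $\nu$ on the line converge weakly to a density $g$ of order $\nu$, they converge locally uniformly in the interior of its support.*

*Proof.* (a) Choose a level set $C=\{V\le K\}$ with nonempty interior. If $V(z)\le\epsilon\le1$, then $V\le(K+1)\epsilon$ on $(1-\epsilon)z+\epsilon C$. This set has probability at least a constant times $\epsilon^{-\nu}$, so $\inf V>0$. The level sets containing $C$ are convex and have finite volume, so they are bounded. Convexity then gives at least linear growth.

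(b) Write $p=V^{-N}$ with $V$ lower semicontinuous. For $j\ge c$, the functions $\inf_{z'}\{V(z')+j|z-z'|\}$ are convex and Lipschitz, are at least $c(1+|z|)$, and increase to $V$. Convolution with a smooth symmetric probability kernel of radius $j^{-2}$ raises the $j$th function by between $0$ and $1/j$. Take the power $-N$, normalize, and apply dominated convergence.

(c) By unimodality, $g_j(t)$ is at least the smaller of its averages over $[t-\epsilon,t]$ and $[t,t+\epsilon]$. Hence $\liminf g_j(t)\ge g(t)$ at interior points. The nonnegative convex functions $g_j^{-1/(\nu+1)}$ are therefore eventually bounded on each compact interior interval. Every subsequence has a further subsequence converging locally uniformly to some $f\le g^{-1/(\nu+1)}$. Fatou's lemma gives $\int f^{-(\nu+1)}\le1=\int g$ over the interior, which forces equality. □

*Proof of Theorem 1.* By continuity, it suffices to prove convexity on segments with linearly independent endpoints $x^0,x^1$. Put

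$$S=-(x^0)^{\mathsf T}y,\qquad H=-(x^1-x^0)^{\mathsf T}y.$$

The pair $(S,H)$ is of order $\nu$, and the losses along the segment are $S+uH$, $0\le u\le1$.

Choose regular pairs $(S_j,H_j)$ of orders $\nu_j$ that converge to $(S,H)$ in the sense of Lemma 4(b). Here $\nu_j=\nu$ if $\nu$ is finite, and $2\le\nu_j\to\infty$ otherwise. Their VaR and CVaR functions $\alpha_j(u)$ and $\phi_j(u)$ converge pointwise to those of $S+uH$.

Each pair $(S_j+uH_j,H_j)$ is regular. Hence $r_j(u)=\alpha_j''(u)/\phi_j''(u)$ satisfies (23), with $\nu_j$, at every $u$. It follows that $L_{\nu_j}\phi_j-\alpha_j$ and $\beta\alpha_j+L_{\nu_j}(1-\beta)\phi_j$ are convex. Passing to the limit proves the convexity of both functions in (6).

The convex functions $(1-\delta)(L_\nu\phi_\beta-\alpha_\beta)$ and $\psi_\beta$ add up to a multiple of $\phi_\beta$, which is differentiable away from $0$. Each of them is therefore differentiable there, and so is $\alpha_\beta$. □

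*Proof of Theorem 2.* Since $X$ contains two linearly independent points, linearly independent pairs are dense in $X\times X$. We may therefore use the setting of the preceding proof, with $x^0,x^1\in X$. It is enough to show that

$$\liminf_{j\to\infty}\ \inf_{0\le u\le1}r_j(u)\ge\lambda.\tag{25}$$

Indeed, for each $\epsilon>0$ the function $\alpha_j-(\lambda-\epsilon)\phi_j$ is then convex for large $j$, and we can pass to the limit.

Consider any subsequence and any points $u_j\to u$ in $[0,1]$. Let $g$ be the density of $S+uH$, and let $t$ be its $\beta$-quantile. The variables $S_j+u_jH_j$ converge weakly to $S+uH$, so their $\beta$-quantiles tend to $t$. By Lemma 4(c) and (24),

$$\liminf r_j(u_j)\ge\frac{(1-\beta)\,\Lambda_\nu\big(g(t)/g(s)\big)}{g(t)(t-s)}$$

for every interior point $s<t$.

Let $g(s)$ approach its supremum over $s<t$. By (8), the ratio $g(t)/g(s)$ tends to a limit at most $\theta<1$, so the points $s$ stay away from $t$. By unimodality, $g\ge g(t)$ between $s$ and $t$, so $g(t)(t-s)\le\beta$. The lower limit of the right side is thus at least $(1-\beta)\Lambda_\nu(\theta)/\beta$. This proves (25). □

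*Proof of Theorem 3.* Let $S>0$ have density $g$, and let $U$ be uniform on $[-1,1]$ and independent of $S$. The pair $(S,SU)$ has density $g(s)/(2s)$ on the cone $|h|<s$. Take $y=-(S,SU)$ and $x=(1,u)$, so that the loss is $S(1+uU)$. If $G$ is the survival function of $S$, then for $|u|<1$,

$$P(\text{loss}>t)=E\,G\big(t/(1+uU)\big).\tag{26}$$

(a) Take $g(s)\propto s(1+s)^{-\nu-2}$, or $g(s)=se^{-s}$ if $\nu=\infty$. Then $y$ is of order $\nu$. Differentiating (26) twice gives, with $t=\alpha(0)$,

$$\alpha''(0)=-\frac{(t^2g(t))'}{3g(t)}.$$

This is negative for $t<t^*$, where $t^*=3/(\nu-1)$, or $t^*=3$ if $\nu=\infty$. The mode of $g$ is $s^*=1/(\nu+1)$, or $s^*=1$ if $\nu=\infty$. In either case $g(t^*)/g(s^*)=c_\nu$.

Choose $\beta$ so that $t$ lies just below $t^*$ and $g(t)<\theta g(s^*)$. By Lemma 4(c), condition (8) holds on a short segment around $u=0$. VaR is not convex on that segment.

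(b) The assertions are unaffected by invertible affine changes of $y$. We may therefore take $g(s)=2s$ on $(0,1)$, which makes $y$ uniform on a triangle. By (26), $P(\text{loss}\le t)=t^2/(1-u^2)$ for $0\le t\le1-|u|$. Hence, for $|u|\le(1-\beta)/(1+\beta)$,

$$\alpha_\beta=\sqrt{\beta(1-u^2)},\qquad(1-\beta)\phi_\beta=\frac23-\int_0^\beta\alpha_b\,db=\frac23-\frac23\beta^{3/2}\sqrt{1-u^2}.$$

Up to an additive constant, $\beta\alpha_\beta+L(1-\beta)\phi_\beta$ equals $\beta^{3/2}(1-2L/3)\sqrt{1-u^2}$. This is not convex when $L<3/2$, which includes the case $L=0$.

Finally, suppose that a convex function lies between $\alpha_\beta$ and $\alpha_{\beta'}$. Compare its values at $0$ and at $\pm u$, where $u=(1-\beta')/(1+\beta')$. This gives $\beta\le\beta'(1-u^2)$, which is (10). □
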